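\documentclass[twocolumn,letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE \bf A Helly-type theorem for the joint spectral radius, with scenario guarantees for arbitrary Lyapunov norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity analysis bounds the objective value of a robust program through its complexity, the number of constraints needed to determine that value. For the joint spectral radius (JSR) of a switched linear system, the decision variable is an arbitrary norm, and counting variables gives no bound on the complexity. We prove that, for every $\eta\in(0,1]$, every compact set of real $n\times n$ matrices contains at most $29n/\eta$ matrices whose JSR is at least $e^{-\eta}$ times that of the whole set. For $n\ge4$, this is optimal up to an absolute constant. The proof rests on a bound on the transients of matrix products that holds in every norm. If single transitions are counted instead of matrices, $n\lceil\ln(2n)/\eta\rceil$ of them suffice. Under a Lipschitz condition and a lower bound on the probability of balls, we deduce sample-based upper bounds on the JSR that hold for all Lyapunov norms at once.
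\end{abstract}

\section{Introduction}
The scenario approach replaces the infinitely many constraints of a robust program by a random sample. Its classical theorems bound the probability that the resulting solution violates a new constraint \cite{CC05,CG08}. Bounds on the objective value were derived from these theorems in \cite{KT12,ESL15}. Wang and Jungers \cite{WJ22} found a more direct route. They call \emph{complexity} the number of constraints needed to determine the robust value, and show that it is at most $d$ for a feasible convex program in $d$ variables. The sample then only has to come close to $d$ fixed constraints, so its size grows like $\ln d$. They point out that the argument applies to non-convex programs of known complexity, and leave this direction open.

The motivation for \cite{WJ22} is data-driven stability analysis of switched linear systems \cite{KBJT19,BJW21,RWJ21,WJ21,VBJ26}. The quantity of interest there is the joint spectral radius (JSR), that is, the worst-case growth rate. It is the value of a robust program whose decision variable is a norm on $\R^n$. To count variables, one restricts the Lyapunov function to a template, such as quadratic forms or sums of squares \cite{KBJT19,BJW21,RWJ21}, and this changes the value of the program. Without a fixed template, one falls back on covering the whole uncertainty set \cite{WJ21}.

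This paper determines the complexity of the JSR itself. In other words, we ask how many modes of an unstable system in dimension $n$ are needed to exhibit its instability. No function of $n$ suffices for the exact value when $n\ge4$, so we allow a loss $e^{-\eta}$. The Berger--Wang theorem \cite{BW92} gives a finite number that depends on the system. Bochi's inequalities \cite{B03} give one that depends only on $n$ and $\eta$, and Breuillard's polynomial version \cite{B21} gives $O(n^3\ln n/\eta)$. The best bound that we can extract from the literature is $O(n^2\ln n/\eta)$, see Remark \ref{rem:known}.

We make three contributions, for compact sets of matrices and $\eta\in(0,1]$. The main one is that $29n/\eta$ modes always suffice (Theorem \ref{thm:modes}), and that a constant multiple of $n/\eta$ can be necessary for every $n\ge4$ (Theorem \ref{thm:lower}). Thus, at fixed accuracy, a program with infinitely many variables has a complexity that is linear in the state dimension. Second, when the constraints are single transitions $(x,Ax)$, as in black-box problems, we determine the complexity up to a factor of order $\ln n$ (Theorem \ref{thm:trans}). Third, under Lipschitz and ball conditions of the kind used in \cite{WJ22}, we obtain probabilistic bounds on the JSR that involve no template (Theorems \ref{thm:scen1} and \ref{thm:scen2}).

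The main tool is a bound on transients (Theorem \ref{thm:transient}). The idea of comparing a given norm with a Lyapunov norm is taken from \cite{B03}, where both are approximated by ellipsoids. That approximation costs a power of $n$ per time step, which rules out the optimal order. We compare the norms directly, using the $K$-functional of real interpolation \cite{BL76}.

Section \ref{sec:pre} recalls the JSR and defines its complexity. Section \ref{sec:complexity} proves the upper bounds, and Section \ref{sec:bounds} turns them into probabilistic guarantees. Section \ref{sec:example} constructs the example that gives the lower bound.

\textbf{Notation}. The Euclidean norm and the spectral norm are written $\|\cdot\|$, the Euclidean unit sphere is $\mathbb{S}$, and $e_1,e_2,\dots$ are the standard basis vectors. For a norm $V$ on $\R^n$, $\|A\|_V$ is the induced matrix norm and $\kappa(V)\coloneqq\max_{\mathbb S}V/\min_{\mathbb S}V$. For a compact set $\cA$ of matrices, $\cA^k$ is the set of products of $k$ of its elements, $\cA^0\coloneqq\{I\}$, and $\|\cA^k\|_V\coloneqq\max_{P\in\cA^k}\|P\|_V$. The Lebesgue measure on $\R$ is $\mu$.

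\section{Preliminaries}\label{sec:pre}
Let $\cA\subset\R^{n\times n}$ be nonempty and compact, and consider the system
\begin{align}\label{eqn:sys}
x_{t+1}=A_tx_t,\qquad A_t\in\cA,
\end{align}
under arbitrary switching. The elements of $\cA$ are called \emph{modes}. The JSR is $\rho(\cA)\coloneqq\lim_{k\to\infty}\|\cA^k\|^{1/k}$, and \eqref{eqn:sys} is exponentially stable if and only if $\rho(\cA)<1$. We use two standard facts \cite{RS60,J09}:
\begin{itemize}
\item[(F1)] $\|\cA^k\|_V\ge\rho(\cA)^k$ for every norm $V$ and every $k\ge1$.
\item[(F2)] For every $r>\rho(\cA)$, there is a norm $V$ with $\|\cA\|_V\le r$.
\end{itemize}
A pair $(A,x)\in\cA\times\mathbb S$ is called a \emph{transition}. For a set $\omega$ of transitions, let
\begin{subequations}\label{eqn:prog}
\begin{align}
J(\omega)\coloneqq{}&\inf_{\gamma\ge0,\ V\text{ a norm}}\gamma\\
\textrm{s.t. }&V(Ax)\le\gamma V(x),\quad\forall(A,x)\in\omega.
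\end{align}
\end{subequations}
By (F1) and (F2), $J(\cS\times\mathbb S)=\rho(\cS)$ for every compact $\cS\subseteq\cA$, with $\rho(\emptyset)\coloneqq0$. The robust program is the one with $\omega=\cA\times\mathbb S$, and its scenario programs are obtained by sampling modes or transitions. The following is an approximate version of \cite[Definition 1]{WJ22}.

\begin{definition}
Let $\eta>0$. The \emph{mode complexity} $k_{\rm m}(\cA,\eta)$ is the least cardinality of a set $\cS\subseteq\cA$ with $\rho(\cS)\ge e^{-\eta}\rho(\cA)$. The \emph{transition complexity} $k_{\rm t}(\cA,\eta)$ is the least cardinality of a set $\omega\subseteq\cA\times\mathbb S$ with $J(\omega)\ge e^{-\eta}\rho(\cA)$.
\end{definition}

If $\cS$ is the set of modes that occur in $\omega$, then $J(\omega)\le\rho(\cS)$. Hence,
\begin{align}\label{eqn:order}
k_{\rm m}(\cA,\eta)\le k_{\rm t}(\cA,\eta).
\end{align}

\begin{remark}\label{rem:known}
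When $V$ is restricted to ellipsoidal norms, \eqref{eqn:prog} has complexity $O(n^2)$ \cite{RWJ21}, and its value exceeds the JSR by a factor of at most $\sqrt n$ \cite{BNT05}. Applying this to $\cA^\ell$, with $\ell$ of order $\ln n/\eta$, leads to the bound $O(n^2\ln n/\eta)$ mentioned above.
\end{remark}

\section{Complexity of the joint spectral radius}\label{sec:complexity}
To select the modes, we take a nearly extremal norm and a long product of maximal norm, and keep its factors. The difficulty is that these factors could form a much more stable system, whose decay has not yet become visible. We therefore bound how long such a delay can last.

\subsection{Critical scales of a pair of norms}
Let $U$ and $V$ be norms on $\R^n$. For $u\in\R$, define
\begin{align}
D_u&\coloneqq\{x:U(x)\le1,\ e^uV(x)\le1\},\label{eqn:D}\\
K_u(x)&\coloneqq\min_{x=p+q}\ U(p)+e^uV(q),\\
\theta(u)&\coloneqq\max_{x\in D_u}K_u(x).\label{eqn:theta}
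\end{align}
The function $K_u$ is a norm, known as Peetre's $K$-functional \cite{BL76}. It satisfies $K_u\le\min\{U,e^uV\}$, so $0<\theta(u)\le1$. Moreover, $\theta$ is continuous, because $K_{u'}\le e^{|u-u'|}K_u$ and $D_{u'}\subseteq e^{|u-u'|}D_u$.

When $\theta(u)$ is small, each vector of $D_u$ splits into a part that is small for $U$ and a part that is small for $e^uV$. The next lemma shows that this fails at few scales, however different the two norms are.

\begin{lemma}\label{lem:scales}
For any two norms on $\R^n$ and any $\tau\in(0,1]$,
\begin{align}
\mu\{u\in\R:\theta(u)\ge\tau\}\le2n\ln(3/\tau).
\end{align}
\end{lemma}
Proof: Let $w\coloneqq2\ln(3/\tau)$. Suppose that $u_1,\dots,u_m$ satisfy $\theta(u_i)\ge\tau$ and $u_{i+1}\ge u_i+w$. We claim that $m\le n$.

Choose $x_i\in D_{u_i}$ with $K_{u_i}(x_i)\ge\tau$. By the Hahn--Banach theorem, there are linear functionals $y_i$ with $y_i(x_i)=K_{u_i}(x_i)$ and $|y_i|\le K_{u_i}$. Then
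\[
|y_i(x_j)|\le\min\{U(x_j),e^{u_i}V(x_j)\}\le\min\{1,e^{u_i-u_j}\}.
\]
The $m\times m$ matrix with entries $Z_{ij}\coloneqq e^{(u_j-u_i)/2}y_i(x_j)$ has rank at most $n$. Its diagonal entries are at least $\tau$, and
\[
|Z_{ij}|\le e^{-|u_i-u_j|/2}\le(\tau/3)^{|i-j|}.
\]
Thus, $\sum_{j\ne i}|Z_{ij}|<2\tau/(3-\tau)\le\tau$. So $Z$ is strictly diagonally dominant, hence invertible, and $m\le n$.

It follows that each progression $u+w\mathbb Z$ meets $\{\theta\ge\tau\}$ in at most $n$ points. Integrating over $u\in[0,w)$ gives the bound $nw$. $\Box$

\subsection{A bound on transients}
We now apply Lemma \ref{lem:scales} with $V$ a Lyapunov norm.

\begin{theorem}\label{thm:transient}
Let $\cA\subset\R^{n\times n}$ be nonempty and compact, let $U$ be any norm on $\R^n$, and let $0<r<M$. If $\|\cA\|_U\le M$ and $\rho(\cA)<r$, then, for all $k\ge0$,
\begin{align}\label{eqn:transient}
\|\cA^k\|_U\le e^{12n}\Big(\frac Mr\Big)^{2n}(Mr)^{k/2}.
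\end{align}
\end{theorem}
Proof: Let $R\coloneqq\ln(M/r)$ and $\lambda\coloneqq\sqrt{Mr}$. By (F2), there is a norm $V$ with $\|\cA\|_V\le r$. Define $D_u$ and $\theta$ by \eqref{eqn:D}--\eqref{eqn:theta}. Since $\lambda>r$,
\[
W(x)\coloneqq\sup_{k\ge0}\ \max_{P\in\cA^k}\lambda^{-k}U(Px)
\]
is finite. It is a norm, and
\begin{align}\label{eqn:W}
W(x)=\max\Big\{U(x),\ \lambda^{-1}\max_{A\in\cA}W(Ax)\Big\}.
\end{align}
Let $\Gamma\coloneqq\sup_{k\ge0}\lambda^{-k}\|\cA^k\|_U\ge1$. We have to show that $\ln\Gamma\le2n(R+6)$. Consider
\[
F(u)\coloneqq\max\Big\{1,\ \max_{x\in D_u}W(x)\Big\}.
\]
This function is nonincreasing. It equals $\Gamma$ for all sufficiently negative $u$, since $D_u$ is then the unit ball of $U$, and it equals $1$ for all sufficiently large $u$. Hence,
\begin{align}\label{eqn:total}
\int_\R\ln\frac{F(u)}{F(u+2)}\,du=2\ln\Gamma.
\end{align}
Since $e^{-2}D_u\subseteq D_{u+2}$, the integrand is at most $2$. We show that it is much smaller where $\theta$ is small.

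\emph{Step 1: the dynamics.} If $x\in D_u$ and $A\in\cA$, then $U(Ax)\le M$ and $e^{u+R}V(Ax)\le e^Rr=M$. So $Ax\in MD_{u+R}$. As $M/\lambda=e^{R/2}$, \eqref{eqn:W} gives $F(u)\le e^{R/2}F(u+R)$. For $h>0$, we apply this inequality $\lceil h/R\rceil$ times and use monotonicity to get
\begin{align}\label{eqn:left}
F(u-h)\le e^{(h+R)/2}F(u).
\end{align}

\emph{Step 2: the splitting.} Fix $u$, write $\theta=\theta(u)$, and let $h\coloneqq\ln(1+1/\theta)$. Every $x\in D_u$ can be written as $x=p+q$ with $U(p)\le\theta$ and $e^uV(q)\le\theta$. By the triangle inequality, $U(q)\le1+\theta$ and $e^uV(p)\le1+\theta$. These four bounds say that $q\in(1+\theta)D_{u+h}$ and $p\in\theta D_{u-h}$. Since $W(x)\le W(p)+W(q)$ and $F\ge1$,
\[
F(u)\le(1+\theta)F(u+h)+\theta F(u-h).
\]
Let $\zeta=\zeta(u)\coloneqq\sqrt{e^R\theta(u)}$. By \eqref{eqn:left}, the last term is at most $\zeta\sqrt{1+\theta}\,F(u)$. Therefore,
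\begin{align}\label{eqn:split}
\big(1-\zeta\sqrt{1+\theta}\big)F(u)\le(1+\theta)F(u+h).
\end{align}

\emph{Step 3: summing over scales.} Suppose that $\zeta\le1/4$. Then $\theta\le\zeta^2\le\zeta/4\le1/16$. Consequently, $h\ge\ln17>2$ and $\zeta\sqrt{1+\theta}\le1.04\,\zeta\le0.26$. From \eqref{eqn:split} and $-\ln(1-z)\le z/(1-z)$, we obtain
\[
\ln\frac{F(u)}{F(u+2)}\le\frac\zeta4+\frac{1.04}{0.74}\,\zeta\le2\zeta.
\]
For every $u$, the integrand of \eqref{eqn:total} is thus at most $2\min\{1,4\zeta(u)\}$. By Lemma \ref{lem:scales},
\begin{align*}
\ln\Gamma&\le\int_\R\min\{1,4\zeta(u)\}\,du\\
&=\int_0^1\mu\Big\{u:\theta(u)\ge\frac{s^2e^{-R}}{16}\Big\}\,ds\\
&\le2n\int_0^1\big(R+\ln48-2\ln s\big)\,ds\\
&=2n(R+\ln48+2)\le2n(R+6).\qquad\Box
\end{align*}

\begin{remark}\label{rem:delay}
Take $M=1$ and $r=e^{-\eta}$. A system that is nonexpansive in some norm and has JSR below $e^{-\eta}$ must contract in that same norm over any horizon longer than $4n+24n/\eta$.
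\end{remark}

\subsection{Support modes}
We can now prove the main result of the paper.

\begin{theorem}\label{thm:modes}
Let $\cA\subset\R^{n\times n}$ be nonempty and compact, and let $\eta\in(0,1]$. There is a set $\cS\subseteq\cA$ of at most $29n/\eta$ matrices such that
\begin{align}
\rho(\cS)\ge e^{-\eta}\rho(\cA).
\end{align}
\end{theorem}
Proof: The case $\rho(\cA)=0$ is trivial, so we rescale to $\rho(\cA)=1$. Let $r\coloneqq e^{-\eta}$ and $k\coloneqq\lfloor4n+24n/\eta\rfloor+1\le29n/\eta$. At $M=1$, the right-hand side of \eqref{eqn:transient} equals $\exp(12n+2n\eta-k\eta/2)<1$. Fix $M>1$ for which it is still less than $1$.

By (F2), there is a norm $U$ with $\|\cA\|_U\le M$. By (F1), there are $A_1,\dots,A_k\in\cA$ with $\|A_k\cdots A_1\|_U\ge1$. Let $\cS\coloneqq\{A_1,\dots,A_k\}$. If $\rho(\cS)<r$, Theorem \ref{thm:transient} applied to $\cS$ would give $\|\cS^k\|_U<1$, a contradiction. $\Box$

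Read in the other direction, this is a Helly-type criterion for stability.

\begin{corollary}
Let $\cA\subset\R^{n\times n}$ be nonempty and compact, and let $\eta\in(0,1]$. If every subset of at most $29n/\eta$ modes has JSR less than $e^{-\eta}$, then \eqref{eqn:sys} is exponentially stable.
\end{corollary}
Proof: With $\cS$ from Theorem \ref{thm:modes}, $\rho(\cA)\le e^\eta\rho(\cS)<1$. $\Box$

Each subset may be certified by its own Lyapunov function, of any form, and no relation between these functions is required.

\subsection{Support transitions}
The proof of Theorem \ref{thm:transient} uses the Lyapunov inequality at every vector, so it does not bound $k_{\rm t}$. For this, we use a different argument, which starts from a trajectory with an infinite past.

\begin{lemma}\label{lem:past}
Let $\cA$ be compact and $0<\lambda<\rho(\cA)$. There are nonzero vectors $z_j$ with $\|z_j\|\le1$ and modes $B_j\in\cA$ such that $B_jz_{j+1}=\lambda z_j$ for all $j\ge0$.
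\end{lemma}
Proof: By (F1), $\lambda^{-k}\|\cA^k\|\to\infty$. So there are infinitely many $k$ with $\|\cA^{k-j}\|\le\lambda^{-j}\|\cA^k\|$ for all $0\le j\le k$. For such a $k$, take a trajectory of \eqref{eqn:sys} with $\|x_0\|=1$ and $\|x_k\|=\|\cA^k\|$. The vectors $z_j\coloneqq\lambda^jx_{k-j}/\|x_k\|$ satisfy $\|z_0\|=1$, $\|z_j\|\le1$ and $A_{k-j-1}z_{j+1}=\lambda z_j$ for $j<k$. By compactness, a diagonal subsequence converges as $k\to\infty$ to an infinite sequence with the same properties. No $z_j$ vanishes, because $z_0\ne0$. $\Box$

\begin{theorem}\label{thm:trans}
For every nonempty compact $\cA\subset\R^{n\times n}$ and every $\eta>0$,
\begin{align}
k_{\rm t}(\cA,\eta)\le n\lceil\ln(2n)/\eta\rceil.
\end{align}
\end{theorem}
Proof: Again, we may assume $\rho(\cA)=1$. Let $\ell\coloneqq\lceil\ln(2n)/\eta\rceil$, choose $\lambda\in(0,1)$ with $\lambda^\ell\ge3/4$, and apply Lemma \ref{lem:past}. Let $m\le n$ be the dimension of the span of the $z_j$. As in the construction of an Auerbach basis, choose $z_{j_1},\dots,z_{j_m}$ whose determinant in this span is, in absolute value, at least $2/3$ of the supremum over all such choices. By Cramer's rule, every $z_j$ is a combination of these $m$ vectors with coefficients in $[-3/2,3/2]$.

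Let $\omega$ consist of the transitions $(B_j,z_{j+1}/\|z_{j+1}\|)$ with $j_i\le j<j_i+\ell$ for some $i$. It has at most $n\ell$ elements. Suppose that $(\gamma,V)$ is feasible in \eqref{eqn:prog}, and let $v\coloneqq\max_iV(z_{j_i})>0$. Chaining $\ell$ constraints gives, for each $i$,
\[
\lambda^\ell V(z_{j_i})\le\gamma^\ell V(z_{j_i+\ell})\le\tfrac32n\gamma^\ell v.
\]
Maximizing over $i$, we get $\gamma^\ell\ge1/(2n)$. Hence, $J(\omega)\ge(2n)^{-1/\ell}\ge e^{-\eta}$. $\Box$

\section{Explicit probabilistic bounds}\label{sec:bounds}
With the complexity bounded, we follow the argument of \cite{WJ22}: the sample is likely to come close to each support constraint, and a sensitivity estimate controls the remaining error.

\subsection{Sensitivity of the joint spectral radius}
The Lipschitz condition imposed on the value function in \cite{WJ22} can fail for the JSR. Changing the corner entry of a nilpotent Jordan block by $\tau$ changes its spectral radius by $\tau^{1/n}$. Epperlein and Wirth \cite{EW23} proved that the JSR is pointwise H\"older continuous. We need a uniform estimate, which we prove by shortening the large gaps between the axes of an ellipsoid, in the spirit of \cite{B03}. It is auxiliary here, and we make no claim of priority for it.

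\begin{proposition}\label{prop:holder}
Let $\cA,\cB\subset\R^{n\times n}$ be nonempty and compact, with $\|\cA\|\le M$, and let $0<\tau\le M$. If every $B\in\cB$ satisfies $\|B-A\|\le\tau$ for some $A\in\cA$, then
\begin{align}
\rho(\cB)\le\rho(\cA)+3nM^{1-1/n}\tau^{1/n}.
\end{align}
\end{proposition}
Proof: Rescale to $M=1$ and let $\epsilon\coloneqq\tau^{1/n}\le1$. Take $r>\rho(\cA)$ and a norm $V$ with $\|\cA\|_V\le r$. By John's theorem \cite{J48}, after an orthogonal change of coordinates,
\[
\|Gx\|\le V(x)\le\sqrt n\,\|Gx\|,
\]
where $G$ is diagonal with entries $g_1\ge\dots\ge g_n>0$. Let $H$ be diagonal with entries $h_n\coloneqq g_n$ and $h_i\coloneqq h_{i+1}\min\{g_i/g_{i+1},1/\epsilon\}$. The $h_i$ are nonincreasing, $h_1/h_n\le\epsilon^{1-n}$, and the ratios $w_i\coloneqq h_i/g_i$ are nondecreasing with $w_n=1$. Let $\mathcal I$ consist of $n$ and all $i<n$ with $w_i<w_{i+1}$. For the latter indices, $h_{i+1}=\epsilon h_i$. With $E_i\coloneqq\mathrm{span}(e_1,\dots,e_i)$, define
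\[
W(x)\coloneqq\min\Big\{\sum_{i\in\mathcal I}w_iV(v_i):x=\sum_{i\in\mathcal I}v_i,\ v_i\in E_i\Big\}.
\]
This is a norm, and
\begin{align}\label{eqn:WH}
\|Hx\|\le W(x)\le n\|Hx\|.
\end{align}
The first inequality holds because $\|Hv\|\le w_i\|Gv\|\le w_iV(v)$ on $E_i$. For the second, split $x$ into the at most $n$ blocks of coordinates on which $w_i$ is constant, and use the Cauchy--Schwarz inequality.

Let $A\in\cA$, $i\in\mathcal I\setminus\{n\}$ and $v\in E_i$. Write $Av=v'+z$ with $v'\in E_i$ and $z\perp E_i$. Since $\|z\|\le\|v\|$,
\[
\|Hz\|\le h_{i+1}\|v\|=\epsilon w_ig_i\|v\|\le\epsilon w_iV(v).
\]
Also, $w_iV(z)\le\sqrt n\,\|Hz\|$ and $V(v')\le rV(v)+V(z)$. Therefore,
\[
W(Av)\le w_iV(v')+n\|Hz\|\le(r+2n\epsilon)w_iV(v).
\]
For $i=n$, we simply have $W(Av)\le V(Av)\le rV(v)$. Summing over an optimal decomposition of $x$ shows that $\|\cA\|_W\le r+2n\epsilon$.

By \eqref{eqn:WH}, $\|B-A\|\le\tau$ implies $\|B-A\|_W\le n\epsilon^{1-n}\tau=n\epsilon$. So $\rho(\cB)\le r+3n\epsilon$, and we let $r$ decrease to $\rho(\cA)$. $\Box$

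\subsection{Sampled modes and sampled transitions}
Let $\cA=\{A(\delta):\delta\in\Delta\}$, where $\Delta$ is a compact metric space with a Borel probability measure $\mathbb P$.

\begin{assumption}\label{ass:reg}
The map $\delta\mapsto A(\delta)$ is Lipschitz with constant $L>0$ in the spectral norm. For every $r>0$, each open ball of radius $r$ in $\Delta$ has probability at least $\varphi(r)>0$.
\end{assumption}

We first consider the case in which the sampled matrices are observed.

\begin{theorem}\label{thm:scen1}
Suppose Assumption \ref{ass:reg} holds. Let $\delta_1,\dots,\delta_N$ be independent samples from $\mathbb P$, and let $\cA_N\coloneqq\{A(\delta_1),\dots,A(\delta_N)\}$. Fix $r>0$ and $\eta\in(0,1]$. On an event of probability at least
\begin{align}
1-\frac{29n}{\eta}\big(1-\varphi(r)\big)^N,
\end{align}
every norm $V$ satisfies
\begin{align}\label{eqn:post}
\rho(\cA)\le e^\eta\big(\|\cA_N\|_V+\kappa(V)Lr\big),
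\end{align}
and, with $M\coloneqq\max\{\|\cA_N\|,Lr\}$,
\begin{align}\label{eqn:prior}
\rho(\cA)\le e^\eta\big(\rho(\cA_N)+3nM^{1-1/n}(Lr)^{1/n}\big).
\end{align}
\end{theorem}
Proof: Let $\cS=\{A(\delta_1^*),\dots,A(\delta_k^*)\}$ be given by Theorem \ref{thm:modes}. It does not depend on the sample. The ball of radius $r$ around a given $\delta_j^*$ contains no sample with probability at most $(1-\varphi(r))^N$. By a union bound, all $k$ balls contain a sample with the stated probability. On this event, each matrix of $\cS$ is within $Lr$ of $\cA_N$. Then $\rho(\cS)\le\|\cS\|_V\le\|\cA_N\|_V+\kappa(V)Lr$, which gives \eqref{eqn:post}. Proposition \ref{prop:holder}, applied to $\cA_N$ and $\cS$, gives \eqref{eqn:prior}. $\Box$

In the black-box setting of \cite{KBJT19,RWJ21,WJ21}, only transitions are observed. Let $\sigma(s)$ be the uniform measure of the cap $\{x\in\mathbb S:\|x-e_1\|<s\}$.

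\begin{theorem}\label{thm:scen2}
Suppose Assumption \ref{ass:reg} holds. For $i=1,\dots,N$, draw $\delta_i$ from $\mathbb P$ and $x_i$ uniformly from $\mathbb S$, all independently, and let $y_i\coloneqq A(\delta_i)x_i$. Fix $r>0$, $s\in(0,1)$ and $\eta>0$, and let $\hat M\coloneqq(\max_i\|y_i\|+Lr)/(1-s)$. On an event of probability at least
\begin{align}
1-\big(n\lceil\ln(2n)/\eta\rceil+1\big)\big(1-\varphi(r)\sigma(s)\big)^N,
\end{align}
every norm $V$ and every $\gamma\ge0$ with $V(y_i)\le\gamma V(x_i)$ for all $i$ satisfy
\begin{align}\label{eqn:black}
\rho(\cA)\le e^\eta\Big(\gamma+\kappa(V)\big(Lr+s\gamma+s\hat M\big)\Big).
\end{align}
\end{theorem}
Proof: Take the transitions of Theorem \ref{thm:trans}, and add one for which $\|Ax\|=\|\cA\|$. With the stated probability, each of these transitions $(A(\delta^*),x^*)$ has a sample $i$ with $\delta_i$ within $r$ of $\delta^*$ and $\|x_i-x^*\|<s$. For this sample,
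\[
\|A(\delta^*)x^*-y_i\|\le s\|\cA\|+Lr.
\]
Applied to the added transition, this shows that $\|\cA\|\le\hat M$. Now scale $V$ so that $\|x\|\le V(x)\le\kappa(V)\|x\|$. Then
\begin{align*}
V(A(\delta^*)x^*)&\le\gamma V(x_i)+\kappa(V)(s\hat M+Lr)\\
&\le\gamma V(x^*)+\kappa(V)(s\gamma+s\hat M+Lr).
\end{align*}
As $V(x^*)\ge1$, the norm $V$ is feasible for all the transitions of Theorem \ref{thm:trans} at the rate $\gamma+\kappa(V)(Lr+s\gamma+s\hat M)$. This rate is therefore at least $e^{-\eta}\rho(\cA)$. $\Box$

\begin{remark}
For confidence $1-\beta$, Theorem \ref{thm:scen1} asks for $N\ge\ln(29n/(\eta\beta))/\varphi(r)$. In both theorems, $V$ can be chosen after seeing the data, from any family of norms, and its number of parameters plays no role. The factors $1/\varphi(r)$ and $1/\sigma(s)$ remain. As in \cite{ESL15,WJ22}, they are typically exponential in the dimension of the sampled variable.
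\end{remark}

\section{An extremal example}\label{sec:example}
We now show that the order $n/\eta$ cannot be improved. The example is a long cycle of modes in which every shortcut is penalized in proportion to its length.

\begin{lemma}\label{lem:vectors}
For every integer $h\ge0$ and $\ell\coloneqq8^h$, there are unit vectors $v_0,\dots,v_{\ell-1}\in\R^4$ with nonnegative entries such that $v_i^\top v_{i'}\le e^{-|i-i'|/(100\ell)}$ for all $i,i'$.
\end{lemma}
Proof: Write $i$ with $h$ digits in base $8$, the most significant first, and regard the $j$-th digit as a vector $b_j(i)\in\{0,1\}^3$. With $\xi\coloneqq8^{-1/2}$, let
\[
p_i\coloneqq\frac13\sum_{j=1}^h\xi^{j-1}b_j(i),\qquad v_i\coloneqq\big(p_i,\sqrt{1-\|p_i\|^2}\big).
\]
This is well defined, since $\|p_i\|\le\sqrt3/(3(1-\xi))<1$. Suppose that $i$ and $i'$ first differ in digit $j$. Then $|i-i'|<\ell\xi^{2(j-1)}$, and some coordinate of $p_i-p_{i'}$ has absolute value at least
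\[
\frac{\xi^{j-1}}3\Big(1-\frac\xi{1-\xi}\Big)\ge0.15\,\xi^{j-1}.
\]
Hence, $v_i^\top v_{i'}=1-\frac12\|v_i-v_{i'}\|^2\le1-|i-i'|/(100\ell)$. $\Box$

\begin{theorem}\label{thm:lower}
For every $n\ge4$ and $\eta\in(0,1]$, there is a finite set $\cA$ of nonnegative $n\times n$ matrices of rank one with
\begin{align}
k_{\rm t}(\cA,\eta)\ge k_{\rm m}(\cA,\eta)\ge\frac{n}{11200\,\eta}.
\end{align}
\end{theorem}
Proof: The first inequality is \eqref{eqn:order}. If $\eta\ge1/100$, take the $n$ matrices $e_{t+1}e_t^\top$, with indices modulo $n$. Their JSR is $1$, and that of every proper subset is $0$. So $k_{\rm m}=n\ge n/(100\eta)$.

Now let $\eta<1/100$, and let $\ell$ be the largest power of $8$ less than $1/(100\eta)$, so that $\ell\ge1/(800\eta)$. Let $m\coloneqq\lfloor n/4\rfloor\ge n/7$ and $Q\coloneqq m\ell$. Place a copy of $v_0,\dots,v_{\ell-1}$ in each of $m$ disjoint blocks of four coordinates. List the resulting vectors block by block as $u_0,\dots,u_{Q-1}$, with indices modulo $Q$. Let $|t|_Q$ be the distance from $t$ to $Q\mathbb Z$. Vectors from different blocks are orthogonal, so Lemma \ref{lem:vectors} gives
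\begin{align}\label{eqn:gram}
0\le u_s^\top u_t\le e^{-|s-t|_Q/(100\ell)}\quad\text{for all }s,t.
\end{align}
Let $\cA$ consist of the matrices $A_t\coloneqq u_{t+1}u_t^\top$. They have norm $1$, and $A_{Q-1}\cdots A_0u_0=u_0$. Thus, $\rho(\cA)=1$.

Consider $\cS=\{A_t:t\in T\}$ with $|T|\le Q/2$. For $t_1,\dots,t_k\in T$,
\[
\|A_{t_k}\cdots A_{t_1}\|=\prod_{i=1}^{k-1}u_{t_{i+1}}^\top u_{t_i+1}.
\]
This is the weight of a walk in the complete directed graph on $T$, loops included, in which the edge $t\to s$ has weight $u_s^\top u_{t+1}\le1$. A simple cycle of this graph has $q\le Q/2$ edges, and the numbers $s-t-1$ along it add up to $-q$. By the triangle inequality, the numbers $|s-t-1|_Q$ add up to at least $|q|_Q=q$. By \eqref{eqn:gram}, the cycle has weight at most $e^{-q/(100\ell)}$.

Every walk decomposes into simple cycles and a path with fewer than $|T|$ edges. Hence, $\|\cS^k\|\le e^{-(k-|T|)/(100\ell)}$, and $\rho(\cS)\le e^{-1/(100\ell)}<e^{-\eta}$. We conclude that $k_{\rm m}(\cA,\eta)>Q/2\ge n/(11200\eta)$. $\Box$

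Letting $\eta\to0$ shows that, for $n\ge4$, the exact complexity in the sense of \cite{WJ22} has no bound in terms of $n$. The example also shows that the horizon in Remark \ref{rem:delay} has the right order, since the product of $\lfloor Q/2\rfloor$ consecutive modes has norm $1$.

\section{Conclusions}
For compact sets of $n\times n$ matrices with $n\ge4$, the worst-case number of modes needed to determine the JSR within a factor $e^{-\eta}$, $\eta\in(0,1]$, is of order $n/\eta$. This carries the method of \cite{WJ22} from Lyapunov templates to the growth rate itself. Some questions remain open. For transitions, our upper and lower bounds differ by a factor of order $\ln n$. The proofs give no efficient way to find the support modes, although the probabilistic bounds only need their existence. Finally, we do not know whether a single periodic switching sequence of period $O(n/\eta)$ always attains the rate $e^{-\eta}\rho(\cA)$.

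\end{document}
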